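# From Feature Importance to Feature Scale: A Correction and a Short Proof of the Feature Redundancy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang et al. on few-shot transfer asserts that adding a Gaussian feature of low importance raises the error of the nearest-centroid classifier with probability at least 0.9. We show that the theorem is false as stated, so no proof at its stated strength exists. It fails for every number of shots and all admissible means whenever the added feature has at most twice the variance of the first. We repair it with one hypothesis: the added feature has at least five times the standard deviation of the first. All the original constants are kept, and the proof consists of one algebraic identity and a union bound over two events. A small refinement lowers the factor 5 to 4, while 2.4 is not enough. We also prove the companion theorem on linear probing without VC theory, improving its constant from 9 to 4.

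**Index Terms:** Few-Shot Learning, Feature Redundancy, Nearest-Centroid Classifier.

## 1 Introduction

A classifier built from a few labeled examples can improve when most of its input features are discarded. Zhang, Luo, Gao, Zou, Shen and Song [1] document this effect for pre-trained vision models and call it *feature redundancy*. Their main theoretical result [1, Theorem 4.1] concerns the nearest-centroid classifier (NCC) in a two-dimensional Gaussian model. It says that the second dimension is likely to do harm if its *importance*, the gap between the class means in units of standard deviation, is well below that of the first.

Rescaling a dimension leaves its importance unchanged, but it changes the decisions of NCC. This raises a question:

> *Can importance alone decide whether a dimension is harmful? If it cannot, what else must be assumed?*

We answer by reducing the comparison of the two errors to the sign of one expression in four independent normal variables. This note makes three contributions:

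- **A counterexample.** Theorem 4.1 of [1] is false without a condition on scale (Proposition 2). What we prove is therefore a corrected statement.
- **A short proof of the corrected theorem.** If $\sigma_2\ge5\sigma_1$, the original conclusion holds with the original constants, for every number of shots (Theorem 3). The whole argument is in Appendices A and C.
- **The many-shot picture.** We give the exact limiting threshold for NCC (Proposition 4) and an elementary proof of the linear probing theorem of [1] (Theorem 5).

No result of [1] is used in the proofs.

## 2 Preliminaries

We work in the model of [1]. A feature of class $y\in\{a,b\}$ has law
$$\mathcal N\big((\mu_{y,1},\mu_{y,2}),\ \mathrm{diag}(\sigma_1^2,\sigma_2^2)\big),\qquad \sigma_1,\sigma_2>0 .$$
The training set consists of $n$ independent samples from each class, with centroids $p_a$ and $p_b$. Let $z$ be a fresh sample from class $a$. Given the training set, the errors of NCC with one and with two dimensions are
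$$E_1=\Pr\big[|z_1-p_{a,1}|>|z_1-p_{b,1}|\big],\qquad E_2=\Pr\big[\|z-p_a\|_2>\|z-p_b\|_2\big].$$
As in [1], 1-shot linear probing is identified with NCC for $n=1$. Put
$$\Delta_i=\frac{|\mu_{a,i}-\mu_{b,i}|}{\sigma_i},\qquad \rho=\frac{\sigma_2^2}{\sigma_1^2}.$$
The claim of [1, Theorem 4.1] is that $E_2>E_1$ with probability at least $0.9$ over the training set, provided that
$$\Delta_2>\frac{2.4}{\sqrt n}\qquad\text{and}\qquad \Delta_1>2\Delta_2+\frac{5.4}{\sqrt n}.\tag{H}$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Numerical values of $Q$ are standard table values. Logarithms are natural.

## 3 The Source of the Difficulty: Feature Scale

### 3.1 A Motivating Example: Equal Variances

Take $\sigma_1=\sigma_2=1$, $\mu_a=(0,0)$ and $\mu_b=(12,3)$. Then (H) holds for every $n\ge1$. As $n$ grows, NCC converges to the perpendicular bisector of the two means. This is the Bayes classifier, and it is strictly better than any rule that ignores the second dimension. We show next that the same obstruction is present for every $n$.

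### 3.2 Reducing the Comparison to One Sign

Translations and coordinate reflections preserve both errors, so we may assume $\mu_a=0$ and $\mu_{b,i}=\sigma_i\Delta_i$. Define
$$X_i=\sqrt{\frac n2}\,\frac{p_{b,i}-p_{a,i}}{\sigma_i},\qquad Y_i=\sqrt{\frac n2}\,\frac{p_{b,i}+p_{a,i}}{\sigma_i},\qquad m_i=\sqrt{\frac n2}\,\Delta_i .$$
The sum and difference of two independent normal variables of equal variance are independent. Hence $X_1,X_2,Y_1,Y_2$ are independent, with $X_i,Y_i\sim\mathcal N(m_i,1)$. Condition (H) gives
$$m_2>1.69,\qquad m_1>2m_2+3.81>7.\tag{1}$$

**Lemma 1 (Sign criterion).** *Suppose that $X_1,Y_1>0$ and $X_2\neq0$, and let*
$$G=\rho\,(Y_1^2-Y_2^2)-2X_1Y_1\,\frac{Y_2}{X_2}.$$
*If $G>0$, then $E_2>E_1$. If $G<0$ and $X_2Y_2>0$, then $E_2<E_1$.*

See **Appendix A** for the proof. Condition (H) controls the four random variables but says nothing about $\rho$, and this has the following consequence.

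**Proposition 2 (Failure without a scale condition).** *Let $n\ge1$. If (H) holds and $\sigma_2^2\le2\sigma_1^2$, then $E_2<E_1$ with probability greater than $0.45$.*

The proof, in **Appendix B**, exchanges $X$ and $Y$. The event to which [1, Theorem 4.1] assigns probability at least $0.9$ thus has probability below $0.55$ throughout this range. The example of Section 3.1 is a counterexample for every $n$, including $n=1$.

## 4 The Repair: When Is a Dimension Redundant?

### 4.1 Redundancy for Any Number of Shots

**Intuition.** Since $X_i$ and $Y_i$ have the same mean, the subtracted term in $G$ is typically near $2Y_1^2$. Under (H), the factor $Y_1^2-Y_2^2$ is typically comparable to $Y_1^2$. This suggests that an absolute lower bound on $\rho$ is all that is missing.

**Theorem 3 (Feature redundancy for NCC and 1-shot linear probing, corrected).** *Let $n\ge1$. If (H) holds and $\sigma_2\ge5\sigma_1$, then $E_2>E_1$ with probability at least $0.9$ over the training set.*

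The proof is in **Appendix C**. In words, a dimension of low importance is harmful once its scale is large enough. This agrees with the informal account in [1], which blames dimensions of high variance, although the formal statement there omits that condition.

**Remark.** The added hypothesis cannot be weakened much. **Appendix D** shows that the factor $5$ can be replaced by $4$, using tighter numerical estimates, and that it cannot be replaced by $2.4$.

### 4.2 What Changes with More Shots?

For large $n$, the sign criterion gives the exact threshold.

**Proposition 4 (Many-shot threshold for NCC).** *Fix the model, with $\Delta_1,\Delta_2>0$, and put*
$$T=\frac{2\sigma_1^2}{\sigma_2^2}+\frac{\Delta_2^2}{\Delta_1^2}.$$
*As $n\to\infty$, we have $\Pr[E_2>E_1]\to1$ if $T<1$, and $\Pr[E_2<E_1]\to1$ if $T>1$.*

See **Appendix B** for the proof. The toy example of [1] has $\Delta_1=10/3$, $\Delta_2=2$ and $\sigma_2/\sigma_1=50/3$. It does not satisfy (H), but it has $T<0.37$, so Proposition 4 covers it. Formula (2) of Appendix A gives limiting accuracies of $95.2\%$ with one dimension and $84.4\%$ with two. The 500-shot values reported in [1, Table 4] are $95.21\%$ and $84.37\%$.

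Linear probing behaves differently. Let $R(h)$ be the test error of a classifier $h$ when the two labels are equally likely. We read the "optimal empirical linear classifier" of [1] as an affine classifier with the fewest training errors.

**Theorem 5 (Linear probing with more shots).** *Let $n>4$ and $w_i=\Delta_i/2$. Let $\hat h_{1,n}$ and $\hat h_{2,n}$ be optimal empirical linear classifiers using the first dimension and both dimensions, respectively. With probability at least $0.98$,*
$$R(\hat h_{2,n})-R(\hat h_{1,n})\le\Phi(w_1)-\Phi\Big(\sqrt{w_1^2+w_2^2}\Big)+4\sqrt{\frac{\log n}{n}} .$$

The proof is in **Appendix E**. This contains [1, Theorem 4.2], which has the constant $9$ and probability $0.9$. No scale condition is needed, because rescaling a coordinate maps affine classifiers to affine classifiers.

## 5 Discussion and Related Work

**The original statements.** The model, condition (H) and the form of both theorems come from [1]. Its proofs are deferred to appendices that were absent from the version available to us. We therefore cannot locate the faulty step, or compare the arguments line by line, and our opening reductions may overlap with theirs. We know of no other proof or correction of its Theorem 4.1.

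**Centroid classifiers.** That extra features can hurt a trained classifier is the classical peaking phenomenon [2], [3]. The Gaussian error formula for a fixed linear rule is textbook material [4, Ch. 6]. Sorscher, Ganguli and Sompolinsky [5] describe how noise along the signal direction limits centroid classifiers, and Proposition 4 is an elementary instance of that effect. Passing to the independent sum and difference of the centroids is also standard. Bleakley and Ramdas [6] use it to show that the one-shot rule beats chance for Gaussian classes. Our additions are the counterexample and the two-event bound, which is uniform in $n$ and in the means.

**Linear classifiers.** A bound of the order in Theorem 5 also follows from VC theory. Appendix E adapts the method of hyperplanes through sample points in Devroye, Györfi and Lugosi [7, Ch. 4], a form of sample compression [8]. We use cones through three sample points so that the bound covers every empirical minimizer.

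## 6 Conclusion

Low importance alone does not make a dimension harmful to NCC. Under the hypotheses of [1], the claimed guarantee always fails when $\sigma_2/\sigma_1\le\sqrt2$ and always holds when $\sigma_2/\sigma_1\ge4$. Both facts follow from one sign criterion. The best universal factor lies between $2.4$ and $4$, and we have not determined it.

## Appendix A: Proof of Lemma 1

Write $z_i=\sigma_ig_i$, with $g_1,g_2$ independent standard normal variables. Then
$$(z_i-p_{a,i})^2-(z_i-p_{b,i})^2=\sqrt{8/n}\;\sigma_i^2X_i\big(g_i-Y_i/\sqrt{2n}\big).$$
NCC errs when the sum of these terms over the dimensions in use is positive. Given the training set, that sum is normal. Since $X_1>0$, we obtain
$$E_1=Q\Big(\frac{Y_1}{\sqrt{2n}}\Big),\qquad E_2=Q\Big(\frac{M}{\sqrt{2n}}\Big),\qquad M=\frac{X_1Y_1+\rho X_2Y_2}{\sqrt{X_1^2+\rho^2X_2^2}}.\tag{2}$$
Expanding the square gives
$$Y_1^2-M^2=\frac{\rho X_2^2}{X_1^2+\rho^2X_2^2}\;G .$$
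If $G>0$, then $M<Y_1$. If $G<0$ and $X_2Y_2>0$, then $M$ is positive, so $M>Y_1$. Both claims follow because $Q$ is strictly decreasing. ∎

## Appendix B: Proofs of Propositions 2 and 4

**Proposition 2.** By (1), all four variables are positive with probability at least $1-2Q(1.69)-2Q(7)>0.9$. Exchanging $(X_1,X_2)$ with $(Y_1,Y_2)$ preserves this event and the joint law. On this event it reverses the inequality $Y_2/X_2>Y_1/X_1$, and ties have probability zero. So with probability greater than $0.45$, all four variables are positive and this inequality holds. In that case, since $\rho\le2$,
$$2X_1Y_1\frac{Y_2}{X_2}>2Y_1^2>\rho\,(Y_1^2-Y_2^2).$$
Lemma 1 gives $E_2<E_1$. ∎

**Proposition 4.** As $n\to\infty$, both $X_i/m_i$ and $Y_i/m_i$ tend to $1$ in probability. Hence all four variables are positive with probability tending to $1$, and $G/m_1^2\to\rho(1-T)$ in probability. Apply Lemma 1. ∎

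## Appendix C: Proof of Theorem 3

Consider the events
$$A=\{0<X_1<3(Y_1-|Y_2|)\},\qquad B=\{Y_2/X_2\le4\}.$$
On $A\cap B$ we have $Y_1>|Y_2|$. Since $\rho\ge25$,
$$2X_1Y_1\frac{Y_2}{X_2}\le8X_1Y_1<24\,(Y_1-|Y_2|)\,Y_1\le\rho\,(Y_1^2-Y_2^2),$$
so $E_2>E_1$ by Lemma 1. It remains to show that $\Pr[A^c]+\Pr[B^c]\le0.1$.

**The event $A$.** It says that $X_1$ and the two variables $3Y_1-X_1\mp3Y_2$ are positive. The latter two have variance $19$ and means $2m_1\mp3m_2$, which exceed $9.3$ and $19$ respectively, by (1). Thus
$$\Pr[A^c]\le Q(7)+Q(2.1)+Q(4)<0.02 .$$

**The event $B$.** Checking the two signs of $X_2$ shows that, almost surely,
$$\mathbf 1_{B^c}=\mathbf 1\{4X_2<Y_2\}-\mathbf 1\{X_2<0\}+2\cdot\mathbf 1\{Y_2<4X_2<0\}.$$
The last event implies $Y_2<X_2<0$, which has probability $Q(m_2)^2/2$ by symmetry. Also $4X_2-Y_2\sim\mathcal N(3m_2,17)$. With $k=3/\sqrt{17}$, this gives
$$\Pr[B^c]\le Q(km_2)-Q(m_2)+Q(m_2)^2.\tag{3}$$
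The derivative of $Q(km)-Q(m)$ is $\big(m\varphi(m)-km\,\varphi(km)\big)/m$. It is negative when $km\ge1$, since $x\varphi(x)$ decreases on $[1,\infty)$. As $1.69k>1.22$, we may bound (3) by its value at $m_2=1.69$:
$$\Pr[B^c]\le Q(1.22)-Q(1.69)+Q(1.69)^2<0.112-0.045+0.003=0.07 .$$
The two failure probabilities sum to less than $0.09$. ∎

## Appendix D: The Size of the Scale Factor

**The factor 4 suffices.** Let $\rho\ge16$. In Appendix C, replace $A$ by
$$A'=\{3|Y_2|<2Y_1,\ \ 0<X_1<2Y_1-\tfrac43|Y_2|\}.$$
On $A'$ we have $8X_1Y_1<16Y_1^2-\frac{32}3|Y_2|Y_1\le16(Y_1^2-Y_2^2)$, so $G>0$ on $A'\cap B$.

Condition (H) gives the more precise bounds $m_2>1.697$ and $m_1>2m_2+3.818$. The event $A'$ says that the five variables $2Y_1\mp3Y_2$, $X_1$ and $2Y_1-X_1\mp\frac43Y_2$ are positive. Taking them in this order,
$$\Pr[(A')^c]\le Q(2.58)+Q(5)+Q(7)+Q(1.9)+Q(3.6)<0.034 .$$
Evaluating (3) at $1.697$ gives $\Pr[B^c]<0.1085-0.0448+0.0021<0.066$. The sum is less than $0.1$. ∎

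**The factor 2.4 does not suffice.** Fix $n$, take $\rho=2.4^2=5.76$ and $m_2=1.7$, and let $m_1\to\infty$. Then (H) eventually holds, $\Pr[X_1,Y_1>0]\to1$, and $G/m_1^2\to5.76-2Y_2/X_2$ in probability. By Lemma 1,
$$\begin{aligned}\liminf\Pr[E_2<E_1]&\ge\Pr[Y_2/X_2>2.88]\\&\ge\Pr[2.88X_2<Y_2]-\Pr[X_2<0]\\&>Q(1.05)-Q(1.7)>0.102 .\end{aligned}$$
So $\Pr[E_2>E_1]<0.9$ for large $m_1$. ∎

## Appendix E: Proof of Theorem 5

We use Hoeffding's inequality [9]: a sum of at most $N$ independent $[0,1]$-valued variables exceeds its mean by more than $t>0$ with probability at most $e^{-2t^2/N}$. Put $\lambda=\sqrt{\log n/n}$ and $\varepsilon=\sqrt3\,\lambda+3/n$. For $n\ge5$ we have $3/n\le1.1\lambda$, so $\varepsilon<3\lambda$.

Fix one class, with law $P$, samples $x_1,\dots,x_n$ and empirical law $\hat P$. For indices $i,j,l$, not necessarily distinct, define the cone
$$C_{ijl}=\{x_i+s(x_j-x_i)+t(x_l-x_i):s,t\ge0\}.$$
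Condition on $x_i,x_j,x_l$ and apply Hoeffding's inequality to the other samples. This gives $\hat P(C_{ijl})\le P(C_{ijl})+\varepsilon$, except with probability at most $n^{-6}$. Outside an event of probability at most $2n^{-3}$, the bound holds for all cones of both classes.

Now let $K$ be an open or closed half-plane containing a sample of the class, and let $x_i$ be a sample in $K$ nearest to its boundary. Among the other samples in $K$, let $x_j,x_l$ have the extreme directions as seen from $x_i$. If there are no others, take $j=l=i$. These directions span an angle less than $\pi$, because almost surely no three samples are collinear. So $C_{ijl}$ lies in $K$ and contains every sample in $K$. Therefore
$$\hat P(K)=\hat P(C_{ijl})\le P(C_{ijl})+\varepsilon\le P(K)+\varepsilon .$$
The bound $\hat P(K)\le P(K)+\varepsilon$ is trivial if $K$ contains no sample or is the whole plane. Apply it to the region that an affine classifier $h$ assigns to each class, and average over the classes. This gives $R(h)\le\hat R(h)+\varepsilon$ for all affine $h$ at once, where $\hat R$ is the training error.

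The two classes share a covariance matrix, so the Bayes classifier $h^*$ is affine, with $R(h^*)=Q\big(\sqrt{w_1^2+w_2^2}\big)$. Hoeffding's inequality for all $2n$ samples gives $\hat R(h^*)\le R(h^*)+\lambda$, except with probability at most $n^{-4}$. Hence, with probability at least $1-2n^{-3}-n^{-4}>0.98$,
$$R(\hat h_{2,n})\le\hat R(\hat h_{2,n})+\varepsilon\le\hat R(h^*)+\varepsilon\le Q\Big(\sqrt{w_1^2+w_2^2}\Big)+4\lambda .$$
Finally, $R(\hat h_{1,n})$ is at least the one-dimensional Bayes error $Q(w_1)$. Subtracting proves the theorem. ∎
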